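# Stable Probabilistic Cuts: Differentiable Graph Partitioning Without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a similarity graph jointly with its clusters requires a partition that moves slowly as the graph changes. For spectral clustering, such control requires an eigengap. We construct a randomized partitioning layer that needs none. On every connected graph, and for every choice of vertex sizes, it returns exactly $k$ nonempty clusters whose expected volume-normalized cut is within $O(\sqrt{\log n}\log^3k)$ of optimal. Its Lipschitz constant with respect to the log-similarities is polylogarithmic. For $k=2$ it matches the Arora–Rao–Vazirani ratio. A second layer satisfies a Cheeger inequality with Lipschitz constant $O(\log n\log^4k)$, which is optimal for $k=2$. We also prove that independent assignments admit no such guarantee, and that near-optimal layers need Lipschitz constant $\Omega(\sqrt n)$ whatever their running time.

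## 1 Introduction

Learned representations are often grouped through a similarity graph, with weights such as $W_{uv}=\exp(\langle z_u,z_v\rangle/\tau)$, and a balanced objective such as Normalized Cut (Shi and Malik, 2000). Ghriss (2025), extending Ghriss and Monteleoni (2025), proposes probabilistic cuts as a differentiable replacement for spectral clustering. Each vertex draws its cluster independently, and an upper bound on the expected cut is minimized on a fixed graph. That work leaves two questions open: how to learn the graph together with the clusters, and how to handle dependent assignments.

Joint learning needs more than a differentiable loss. Gradients must pass through the map from the graph to its partition, so this map should have a small derivative while still returning a good cut. The derivative of an eigenspace grows like the inverse eigengap. The rounding procedures behind stronger guarantees make discontinuous choices. To our knowledge, it was open whether a polylogarithmic approximation is compatible with a polylogarithmic derivative on all graphs, even with unlimited computation.

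We show that it is, and that dependent assignments are necessary for it. Our contributions are:

- **A stable layer beyond the spectral guarantee.** For all vertex sizes and all $k$, we obtain ratio $O(\sqrt{\log n}\log^3k)$ with a polylogarithmic Lipschitz constant. No cluster is ever empty (Theorem 1(a)).
- **The optimal stability of Cheeger's inequality.** For two clusters, the best Lipschitz constant of a layer with a Cheeger guarantee is $\Theta(\log n)$ (Theorems 1(b) and 2(a)).
- **Independence fails.** No independent assignment that varies continuously with the graph has a finite approximation ratio (Proposition 1).
- **Approximation is necessary.** A layer within a small constant of optimal needs Lipschitz constant $\Omega(\sqrt n)$ (Theorem 2(b)).

## 2 Preliminaries

Fix a connected graph $(V,E)$ on $n$ vertices and an integer $2\le k\le n$. An input consists of positive edge weights $W_e$ and positive vertex sizes $s_v$. We write it as $\theta=(\ln W,\ln s)$. Let $\operatorname{cut}(A)$ be the weight of the edges leaving $A$, and let $\operatorname{vol}(A)=\sum_{v\in A}s_v$. For an ordered partition $\mathcal C=(C_1,\dots,C_k)$ into nonempty sets, put
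$$\operatorname{GraphCut}(\mathcal C)=\frac12\sum_{\ell=1}^k\phi(C_\ell),\qquad \phi(A)=\frac{\operatorname{cut}(A)}{\operatorname{vol}(A)}.$$
Let OPT be its minimum. RatioCut has $s\equiv1$. NCut takes $s_v$ to be the weighted degree, and then $\|\theta-\theta'\|_\infty=\|\ln W-\ln W'\|_\infty$.

Let $S=\operatorname{diag}(s)$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S^{-1/2}L_WS^{-1/2}$, where $L_W$ is the Laplacian. For $f:V\to\mathbb R$, write
$$\|f\|_s=\sum_vs_v|f_v|,\qquad \operatorname{TV}(f)=\sum_{uv\in E}W_{uv}|f_u-f_v|.$$
Primes mark the objects attached to a second input $\theta'$, and $\delta=\|\theta-\theta'\|_\infty$. The symbol $\lesssim$ hides absolute constants, and $\log$ means $\max(1,\ln)$.

### 2.1 Probabilistic Relaxations as Layers

The objective gives small and large clusters equal importance, so we compare partitions in the same way:
$$D(\mathcal C,\mathcal C')=\frac1k\sum_{\ell=1}^kJ(C_\ell,C'_\ell),\qquad J(A,B)=\frac{\operatorname{vol}(A\triangle B)}{\operatorname{vol}(A\cup B)}.$$

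**Definition 1 (Stable layer).** A *layer* is a measurable map $(\theta,\xi)\mapsto\mathcal C(\theta,\xi)$ into partitions with $k$ nonempty clusters. The law of the seed $\xi$ does not depend on $\theta$. The layer is *$L$-stable* if
$$\mathbb E_\xi\,D\big(\mathcal C(\theta,\xi),\mathcal C(\theta',\xi)\big)\le L\,\|\theta-\theta'\|_\infty\quad\text{for all }\theta,\theta',$$
with volumes taken at $\theta$. An *NCut layer* need only accept NCut inputs.

The relaxation of Ghriss (2025) would instead output a row-stochastic matrix $P(W)$ and sample its rows independently. This fails for every continuous choice of $P$.

**Proposition 1 (Independence fails).** Consider NCut with $k=2$, and charge cost $1$ to an outcome with an empty cluster. There is a tree on six vertices with the following property. For every continuous map $W\mapsto P(W)$ and every $0<\varepsilon\le1$, some input has $\mathrm{OPT}\le\varepsilon$ and expected cost above $1/100$.

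Proofs not given in the main text are in Appendix A.

## 3 Proposed Method

**Theorem 1 (Stable probabilistic cuts).** For every connected $(V,E)$ and every $2\le k\le n$:

(a) There is a *metric layer* with
$$\mathbb E\operatorname{GraphCut}\lesssim\sqrt{\log n}\,\log^3k\cdot\mathrm{OPT},\qquad L\lesssim\log^{3/2}n\,\log\log n\,\log^4k.$$

(b) There is a *spectral layer* for NCut with
$$\mathbb E\operatorname{GraphCut}\lesssim\log^3k\,\Big(k\sum_{i\le k}\lambda_i\Big)^{1/2},\qquad L\lesssim\log n\,\log^4k.$$

**Corollary 1 (Bounded gradients).** Both layers can be chosen so that the law of the output is $C^\infty$ in $\theta$ (in $\ln W$ for NCut). If a loss $g$ on partitions is $1$-Lipschitz for $D$ at $\theta$, then $\|\nabla\,\mathbb Eg(\mathcal C)\|_1\le L$ at $\theta$.

*Proof.* First add to the input a random vector with a smooth density supported in the unit $\ell_\infty$ ball. The output law becomes a convolution with this density. The quantities $\phi$, $\lambda_i$ and $D$ change by factors of at most $e^2$, so Theorem 1 still holds. The gradient bound is the dual form of stability. ∎

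Each layer solves a convex program, splits the resulting vectors into cells, and samples level sets from the cells. We describe these stages starting from the last.

### 3.1 An Exact Expected Cut

Let $F\ge0$ be nonzero. Draw $t>0$ with density $\operatorname{vol}\{F>t\}/\|F\|_s$. This density cancels the random denominator, and the coarea formula gives
$$\mathbb E\,\phi(\{F>t\})=\operatorname{TV}(F)/\|F\|_s.$$
So this dependent relaxation needs no envelope. It extends stably to $k$ clusters.

**Lemma 1 (Level-set sampling).** Let $(F_c)$ be nonnegative functions with disjoint supports, indexed by a fixed countable set. Suppose that $\|F_c\|_s\le1$ and $\sum_c\|F_c\|_s\ge k-\frac12$. A seeded procedure returns a partition into $k$ nonempty sets with
$$\mathbb E\operatorname{GraphCut}\lesssim\log k\sum_c\operatorname{TV}(F_c).$$
For two such families with $\delta\le1$,
$$k\,\mathbb ED\lesssim\log^2k\,\Big(\sum_c\|F_c-F'_c\|_s+\delta\sum_c\|F'_c\|_{s'}\Big).$$

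### 3.2 Gaussian Denoising

To improve on the square root in Cheeger's inequality, rounding must separate two vectors with probability proportional to their *squared* distance. One denoising step makes this possible.

Take at most $n$ points $y_v\in\mathbb R^n$ with $\|y_v\|\le2$ and weights $\mu_v>0$. For $0<\sigma\le1$ and a standard Gaussian vector $g$, define
$$\pi_u(t)=\frac{\mu_ue^{-\|t-y_u\|^2/2\sigma^2}}{\sum_w\mu_we^{-\|t-y_w\|^2/2\sigma^2}},\qquad z_v=\mathbb E\sum_u\pi_u(y_v+\sigma g)\,y_u.\tag{1}$$

**Lemma 2 (Stable denoising).**

(i) If the squared distances satisfy the triangle inequality, then $\|z_u-z_v\|\le\|y_u-y_v\|^2/(2\sigma)$.

(ii) $\|z_v-y_v\|^2\le8\sigma^2\ln\big(n\sqrt{\mu(V)/\mu_v}\big)$.

(iii) For two configurations, with absent points given weight zero and $\nu_v=\min(\mu_v,\mu_v')$,
$$\sum_v\nu_v\|z_v-z'_v\|\lesssim\frac1\sigma\sum_v\big(|\mu_v-\mu'_v|+\nu_v\|y_v-y'_v\|\big).$$

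### 3.3 Rounding to Exactly $k$ Clusters

For a matrix $G\succeq0$, set
$$X=S^{1/2}GS^{1/2},\qquad x_v=\frac{X^{1/2}e_v}{\sqrt{s_v}},\qquad a_v=\|x_v\|^2,\qquad\mu_v=s_va_v.$$
The $x_v$ have Gram matrix $G$, and $\sum_vs_vx_vx_v^\top=X$. The energy $\mathcal E(G)=\sum_{uv\in E}W_{uv}\|x_u-x_v\|^2$ is linear in $G$.

The two layers use different convex cones $\mathcal K$:

- For the spectral layer, $\mathcal K$ is the positive semidefinite cone, and we set $\Gamma=1$.
- For the metric layer, squared distances on $\{0\}\cup\{x_v\}$ must also satisfy the triangle inequality, and we set $\Gamma=\sqrt{\log n}$.

Call $G\in\mathcal K$ *admissible* if
$$\|X\|_{\rm op}\le40,\qquad\operatorname{tr}X\le40k,\qquad\operatorname{tr}\min(1,2X)\ge k-\tfrac1{16}.$$
An admissible $G$ is rounded as follows. Here $c_0$ is a small absolute constant and $C_0$ is a large one. Vertices with $a_v=0$ belong to no cell.

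1. **Shells.** Draw $U$ uniformly from $[0,1]$. Put $v$ in shell $j_v=\lfloor\ln a_v+U\rfloor$, and set $y_v=e^{-(j_v-U)/2}x_v$. Thus $1\le\|y_v\|^2<e$.
2. **Scales.** Let $r$ range over $1,\frac12,\dots,r_{\min}$, where $r_{\min}$ is the largest power of two with $r_{\min}^2\le10^{-4}/k$. For the metric layer, obtain $z^r_v$ from (1) within each shell, with $\sigma=c_0r/\Gamma$. For the spectral layer, set $z_v^r=y_v$.
3. **Bits.** A *bit at scale $r$* assigns $\lfloor\langle g,z_v^r\rangle/r+\eta\rfloor\bmod2$ to $v$. Here $g$ is standard Gaussian and $\eta$ is uniform on $[0,2)$, drawn independently for each shell.
4. **Steps.** A *step* draws $b=\lceil3\ln k\rceil$ independent bits at scale $\frac12$. Let $Q$ be the set on which they all vanish, and put $\gamma=2^{-b}$. The step also draws a scale $r$ with probability proportional to $r^2$, and one *fine* bit at that scale. Each $v\in Q$ receives its fine bit as its symbol. All other vertices receive $*$.
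5. **Cells.** After $t$ independent steps, the *name* of a vertex is its shell followed by its $t$ symbols. A cell $c$ is the set of vertices with a given name. Put $Z_t=\sum_c\min(1,4\mu(c))$. Draw $\zeta$ uniformly from $[k-\frac12,k-\frac38]$. Stop at the first $N\ge N_0=\lceil C_0\gamma^{-1}\log k\rceil$ with $Z_N\ge\zeta$.
6. **Clusters.** Apply Lemma 1 to $F_c=\min(4,1/\mu(c))\,a\,\mathbf 1_c$, indexed by names.

**Proposition 2 (Stable rounding).** For admissible $G$, the procedure stops almost surely, and the following hold.

(a) $\mathbb E\operatorname{GraphCut}\lesssim\Gamma\log^3k\cdot\mathcal E(G)$ for the metric layer. For the spectral layer on NCut inputs, the bound is $\log^3k\sqrt{k\,\mathcal E(G)}$.

(b) If $G'$ is admissible for $\theta'$, then
$$\mathbb ED\lesssim\Gamma\log^4k\,\big(k^{-1/2}\|X^{1/2}-X'^{1/2}\|_F+\delta\big).$$

### 3.4 Optimization Objective

It remains to choose an admissible $G$ of low energy so that $X^{1/2}$ is Lipschitz in $\theta$. We first fix the scale of the problem. For $u\ge0$, let
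$$\Lambda_u=\min\{\mathcal E(G):G\in\mathcal K,\ \operatorname{tr}\min(1,X)\ge k,\ \|X\|_{\rm op}\le e^u,\ \operatorname{tr}X\le e^uk\},$$
and define $\Lambda$ by $\ln\Lambda=\int_0^1\ln\Lambda_u\,du$. Averaging over $u$ keeps $\Lambda$ stable when the sizes change.

Put $q=\lceil\log_2(64n^2)\rceil$, $\beta=1-1/q$, and
$$\psi(x)=x^\beta(1+x^q)^{-\beta/q},\qquad\rho(x)=3x-x^\beta+(x/12)^q.$$
The function $\psi$ is increasing and concave, and $\operatorname{tr}\psi(X)$ acts as a soft rank. The function $\rho$ is strictly convex. The layer solves
$$\boxed{\begin{aligned}\min_{G\in\mathcal K}\quad&R(G)=\sum_{uv\in E}\Big(\frac{W_{uv}\|x_u-x_v\|^2}{\Lambda}\Big)^{1+1/q}+\frac1k\operatorname{tr}\rho(X)\\ \text{subject to}\quad&\Psi(G)=\operatorname{tr}\psi(X)\ge k-\tfrac1{32}.\end{aligned}}\tag{2}$$

**Proposition 3 (Stable relaxation).** Program (2) has a unique solution. It is admissible, and $\mathcal E(G)\le81\Lambda$.

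(a) For the metric layer, $\Lambda\le2\,\mathrm{OPT}$ and $\|X^{1/2}-X'^{1/2}\|_F\lesssim\delta\sqrt k\log n\log\log n$.

(b) For the spectral layer, $\Lambda=\sum_{i\le k}\lambda_i$ and $\|X^{1/2}-X'^{1/2}\|_F\lesssim\delta\sqrt k\log n$.

*Proof of Theorem 1.* Round the solution of (2), and substitute Proposition 3 into Proposition 2. ∎

**Time complexity.** The layers use convex programs in $n\times n$ matrices with $O(n^3)$ constraints, one integral of a monotone function, and Gaussian expectations of bounded vectors. Rounding takes $O(k^3\log k)$ steps in expectation. Our statements concern these exact maps, and we do not track numerical precision.

## 4 Related Work

**Cut guarantees.** Arora, Rao and Vazirani (2009) obtained ratio $O(\sqrt{\log n})$ for two clusters. This is nearly tight for their relaxation (OpenAI, 2026). Louis and Makarychev (2014) gave a bicriteria extension to the largest conductance of $k$ clusters. Our unregularized relaxation and the masses $\mu_v$ follow theirs. Higher-order Cheeger inequalities appear in Lee, Oveis Gharan and Trevisan (2014) and, in sharp form, in Li (2026). The best of these bounds depend more mildly on $k$ than ours, but none addresses stability.

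**Stability.** Peng and Yoshida (2020) bound the sensitivity of spectral clustering to random edge deletions in terms of $\lambda_2/\lambda_3^2$. Kumabe and Yoshida (2023) introduced Lipschitz graph algorithms with shared randomness. Our plan of regularizing a relaxation and rounding it stably follows their work and that of Liu et al. (2024), whose bounds for $S$–$T$ cuts are polynomial in $n$ and $1/\lambda_2$. Those two papers use the $\ell_1$ norm on weights. We allow all weights to change by a small factor, as in Bilu and Linial (2012), which is what an update of an encoder does. Berthet et al. (2020) differentiate exact solvers by adding noise. Theorem 2(b) limits every near-optimal method of that kind.

**Borrowed tools.** Level-set rounding of total variation is classical; see Hein and Setzer (2011). Lemma 1 combines it with correlated sampling (Kleinberg and Tardos, 2002; Manasse et al., 2010). Parts (i) and (ii) of Lemma 2 recover the single-scale embedding of Arora et al. (2009) and Chawla et al. (2008). The explicit formula (1) is what gives us part (iii). The bits are the hashes of Datar et al. (2004), and $Q$ acts as an orthogonal separator (Chlamtáč et al., 2006). The regularizer $-\operatorname{tr}X^{1-1/q}$ appears in Allen-Zhu et al. (2015).

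**Lower bounds.** Theorem 2(a) is a graph version of the soft-max lower bound of Epasto et al. (2020). Fleming and Yoshida (2024) and Yoshida and Zhang (2026) prove sensitivity lower bounds for constraint satisfaction problems, the latter using codes. Theorem 2(b) uses expander codes (Sipser and Spielman, 1996) and a gadget in the style of Dahlhaus et al. (1994).

## 5 Lower Bounds

These bounds place no restriction on running time.

**Theorem 2 (Limits of stability).**

(a) Let $k=2$. For every large even $n$, there is a tree on $n$ vertices with the following property. Let $0<\eta\le\frac12$. Suppose an $L$-stable NCut layer has $\mathbb E\operatorname{GraphCut}\le1/16$ whenever $\mathrm{OPT}\le\eta$. Then $L\gtrsim\log n/\log(1/\eta)$.

(b) Let $k=3$. There are a constant $\varepsilon_0>0$ and arbitrarily large graphs on which every $L$-stable NCut layer with $\mathbb E\operatorname{GraphCut}\le(1+\varepsilon_0)\mathrm{OPT}$ has $L\gtrsim\sqrt n$.

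Since $\lambda_2\le2\,\mathrm{OPT}$, a Cheeger guarantee satisfies the hypothesis of (a) with constant $\eta$. Hence Theorem 1(b) is optimal for $k=2$. An $\alpha$-approximation satisfies it with $\eta=1/(16\alpha)$. The resulting picture for NCut is as follows.

| Guarantee | $k$ | Lower bound on $L$ | Upper bound on $L$ |
|---|---|---|---|
| $O(\sqrt{\lambda_2})$ | 2 | $\log n$ | $\log n$ |
| $O(\sqrt{\log n})\,\mathrm{OPT}$ | 2 | $\log n/\log\log n$ | $\log^{3/2}n\,\log\log n$ |
| $(1+\varepsilon_0)\,\mathrm{OPT}$ | 3 | $\sqrt n$ | not studied |

## 6 Conclusion

Volume-normalized cuts admit differentiable layers with a polylogarithmic approximation ratio and polylogarithmic gradients on every connected graph. No eigengap is needed. Dependent assignments and some loss in the cut value are both necessary.

**Future directions.** The metric layer is about a factor $\sqrt{\log n}$ above its stability lower bound. We also do not know whether some constant approximation ratio is compatible with polylogarithmic stability.

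**Limitations.** The edge set is fixed, so dense kernels are covered but changes to a nearest-neighbor list are not. We bound the gradient of the expected loss, but not the variance of an estimator for it. The convex programs are much more costly than a minibatch step, and we report no experiments.

# Appendices

## A Proofs

### A.1 Independence: Proof of Proposition 1

Take a path $u_1u_2u_3$ and attach a leaf to each $u_i$ by a unit edge. Move the two path weights along segments from $(\varepsilon,1)$ to $(\varepsilon,\varepsilon)$ to $(1,\varepsilon)$. Throughout, $\mathrm{OPT}\le\varepsilon$ and $\operatorname{vol}(V)\le10$. A partition that cuts a unit edge therefore costs at least $1/5$.

Suppose the expected cost never exceeds $1/100$. Then every unit edge is cut with probability at most $1/20$. Write $p_v=P_{v1}$. By independence, an edge at $v$ is cut with probability at least $\min(p_v,1-p_v)$. So each $p_v$ stays within $1/20$ of an integer, and by continuity this integer never changes.

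The ends of a unit edge have the same integer, and every edge has unit weight at some time. Hence all six integers agree. One cluster is then empty with probability at least $7/10$, a contradiction. ∎

### A.2 Level-Set Sampling: Proof of Lemma 1

**Procedure.** Let
$$\mathcal R=\{(c,t,y):t>0,\ 0<y<\operatorname{vol}\{F_c>t\}\}.$$
The part of $\mathcal R$ over the index $c$ has measure $\|F_c\|_s$. For each $\ell\le k$, the seed contains an independent unit-rate Poisson process of triples $(c,t,y)$ arriving over time.

In round $\ell$, let $\mathcal R_\ell$ be the part of $\mathcal R$ over unused indices. Take the first arrival in $\mathcal R_\ell$, mark its index as used, and set $A_\ell=\{F_c>t\}$. These sets are nonempty and disjoint.

Draw independent uniform $u_\ell\in[0,1]$, and let $\ell^*$ maximize $\ln\operatorname{vol}(A_\ell)+u_\ell$. Add all uncovered vertices to $A_{\ell^*}$.

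**Cost.** We have $|\mathcal R_\ell|\ge r_\ell:=k-\ell+\frac12$. Put $h_k=\sum_\ell1/r_\ell\lesssim\log k$. The coarea formula gives $\mathbb E\phi(A_\ell)\le\sum_c\operatorname{TV}(F_c)/r_\ell$.

The enlarged cluster has cut at most $\sum_{\ell\ne\ell^*}\operatorname{cut}(A_\ell)$ and volume at least $e^{-1}\max_\ell\operatorname{vol}(A_\ell)$. Its value of $\phi$ is thus at most $e\sum_\ell\phi(A_\ell)$. This proves the cost bound.

**Stability of the sets.** Let $\varepsilon$ be the expression in parentheses in the lemma. Then $|\mathcal R\triangle\mathcal R'|\le2\varepsilon$ and $k\delta\le2\varepsilon$. Let $B_\ell$ count the indices used by the first run but not the second after $\ell$ rounds. The first arrival in $\mathcal R_\ell\cup\mathcal R'_\ell$ falls into one of three cases.

- It lies in both regions. Both runs choose the same $(c,t)$, and $B$ does not increase. This case contributes at most $\varepsilon/r_\ell$ to $\mathbb EJ(A_\ell,A_\ell')$, because $\int\operatorname{vol}(\{F_c>t\}\triangle\{F'_c>t\})\,dt=\|F_c-F_c'\|_s$.
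- It lies over an index already used by exactly one run. The other run now uses this index, so $B$ does not increase. The conditional probability is at most $2B_{\ell-1}/r_\ell$.
- Otherwise it lies in $\mathcal R\triangle\mathcal R'$. The probability is at most $2\varepsilon/r_\ell$, and $B$ increases by at most one.

Thus $\mathbb EB_\ell\le2h_k\varepsilon$. Writing $J_\ell=J(A_\ell,A'_\ell)$, we obtain $\mathbb E\sum_\ell J_\ell\lesssim h_k^2\varepsilon$.

**Stability of the enlargement.** Condition on the sets, and change their log-volumes one at a time. A change of size $t$ alters the maximizer with probability at most $\min(1,t)$. So the two runs choose different $\ell^*$ with probability $\lesssim\sum_\ell J_\ell+k\delta$. In that event, enlargement affects only two terms of $kD$.

If they choose the same $\ell^*$, the enlarged clusters differ only inside $\bigcup_\ell(A_\ell\triangle A'_\ell)$. Their union has volume $\gtrsim\operatorname{vol}(A_\ell\cup A_\ell')$ for every $\ell$. Their distance $J$ is therefore $\lesssim\sum_\ell J_\ell$. ∎

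### A.3 Denoising: Proof of Lemma 2

(i) Define
$$\Phi_v(g)=\ln\sum_w\mu_w\exp\Big(\frac{\langle g,y_w\rangle}\sigma-\frac{\|y_w-y_v\|^2}{2\sigma^2}\Big).$$
Then $z_v=\sigma\,\mathbb E\nabla\Phi_v=\sigma\,\mathbb E[g\,\Phi_v]$ by Gaussian integration by parts. The triangle inequality gives $|\Phi_u-\Phi_v|\le\|y_u-y_v\|^2/(2\sigma^2)$ pointwise. Hence, for every unit vector $e$,
$$\langle e,z_u-z_v\rangle=\sigma\,\mathbb E[\langle e,g\rangle(\Phi_u-\Phi_v)]\le\frac{\|y_u-y_v\|^2}{2\sigma}.$$

(ii) Put $\Delta_w=(y_w-y_v)/\sigma$ and $T_{vw}=\mathbb E\pi_w(y_v+\sigma g)$. Keeping only the term of $v$ in the denominator gives
$$\pi_w\le\sqrt{\pi_w}\le\sqrt{\mu_w/\mu_v}\;e^{\langle g,\Delta_w\rangle/2-\|\Delta_w\|^2/4}.$$
So $T_{vw}\le\sqrt{\mu_w/\mu_v}\,e^{-\|\Delta_w\|^2/8}$, and
$$\sum_wT_{vw}e^{\|\Delta_w\|^2/8}\le n\sqrt{\mu(V)/\mu_v}.$$
Since $\sum_wT_{vw}=1$ and $z_v-y_v=\sigma\sum_wT_{vw}\Delta_w$, Jensen's inequality proves the claim.

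(iii) Let $f_v$ be $\mu_v$ times the density of $\mathcal N(y_v,\sigma^2I)$. Then
$$K_{vw}:=\mu_vT_{vw}=\int\frac{f_vf_w}{\sum_uf_u}$$
is symmetric with row sums $\mu_v$. On nonnegative vectors, $f\mapsto ff^\top/\|f\|_1$ is $3$-Lipschitz for the entrywise $\ell_1$ norms. The densities of $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ are within $\|y-y'\|/\sigma$ in $L^1$. Therefore
$$\sum_{v,w}|K_{vw}-K'_{vw}|\le3\sum_v\big(|\mu_v-\mu_v'|+\nu_v\|y_v-y_v'\|/\sigma\big).$$
Since $\mu_vz_v=\sum_wK_{vw}y_w$,
$$\sum_v\|\mu_vz_v-\mu'_vz'_v\|\le2\sum_{v,w}|K_{vw}-K'_{vw}|+\sum_w\nu_w\|y_w-y'_w\|.$$
Finally, $\nu_v\|z_v-z_v'\|\le\|\mu_vz_v-\mu'_vz'_v\|+2|\mu_v-\mu'_v|$. ∎

### A.4 Rounding: Proof of Proposition 2

In Steps 1–3 we condition on $U$.

**Step 1: one bit and one step.** Each bit is uniform at each vertex, and flipping it on a whole shell preserves its law. Within a shell, it differs on vectors $z,\tilde z$ with probability
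$$\mathbb E\operatorname{dist}\big(\langle g,z-\tilde z\rangle/r,\,2\mathbb Z\big)\le\|z-\tilde z\|/r.$$
If $\|z-\tilde z\|\ge r/2$, this probability is at least $\frac12(1-e^{-\pi^2/8})>\frac13$. This follows from the series
$$\operatorname{dist}(t,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos\pi jt}{j^2}.$$

Consider either two vertices in one shell, or one vertex that has the same shell under two inputs. Let $e_r$ be the distance between the two vectors at scale $r$. Their symbols differ only if one of them is in $Q$ and some bit differs. The other coarse bits are independent of that bit, so
$$\Pr[\text{symbols differ}]\lesssim\gamma\Big(b\,e_{1/2}+\sum_rr\,e_r\Big).\tag{3}$$

Call $v$ *visible* if $\mu_v\ge10^{-3}/n$. For small $c_0$, Lemma 2(ii) gives $\|z_v^r-y_v\|\le r/4$ for all visible $v$. So a bit at scale $r$ separates visible $u,v$ in one shell with probability at least $1/3$ whenever $\|y_u-y_v\|\ge r$.

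Call such a pair *far* if $\|y_u-y_v\|\ge r_{\min}$. The largest scale not exceeding this distance is at least a quarter of it. Thus, for far pairs,
$$\Pr[\text{fine bits differ}]\gtrsim\|y_u-y_v\|^2.\tag{4}$$

**Step 2: $Q$ has bounded mass.** Fix a visible $u$. We have $\sum_v\mu_v\cos^2\angle(x_u,x_v)\le\|X\|_{\rm op}\le40$. A vertex in the shell of $u$ with $\|y_u-y_v\|<\frac12$ has $\cos^2\ge\frac34$. Such vertices have total mass at most $160/3$.

Invisible vertices have total mass at most $10^{-3}$. Every other vertex satisfies $\Pr[v\in Q\mid u\in Q]\le(2/3)^b\le1/k$. Hence $\mathbb E[\mu(Q)\mid u\in Q]\le100$, and
$$\Pr[u\in Q,\ \mu(Q)\le200]\ge\gamma/2.\tag{5}$$

**Step 3: $Z_t$ approaches $k$.** Fix the current cells, and call a cell *heavy* if $\mu(c)\ge\frac12$. Choose a visible $u_c$ in each of the $j$ heavy cells. By Ky Fan's principle, the eigenvalues of $X$ beyond the largest $j$ sum to at most $\sum_vs_v\operatorname{dist}(x_v,\operatorname{span}\{x_{u_c}\})^2$. Admissibility then gives
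$$k-\tfrac1{16}\le j+2\sum_{c\text{ not heavy}}\mu(c)+2\sum_{c\text{ heavy}}\sum_{v\in c}\mu_v\|y_v-y_{u_c}\|^2.$$
The first two terms total at most $Z_t$. In the last term, invisible vertices contribute at most $8e\cdot10^{-3}$, and distances below $r_{\min}$ contribute at most $80\cdot10^{-4}$. Together these are less than $1/16$.

Average over visible $u_c$ with weights proportional to $\mu$. The visible mass of a heavy cell is at least $\mu(c)/2$, so
$$\Delta_t:=k-\tfrac18-Z_t\le4\sum_{c\text{ heavy}}\frac1{\mu(c)}\sum_{(u,v)\text{ far in }c}\mu_u\mu_v\|y_u-y_v\|^2.\tag{6}$$

Splitting a cell never decreases $Z$. Suppose a heavy cell of mass $m$ splits, and its largest piece has mass $m_1$. Then $Z$ gains at least $\min(1,m-m_1)$, as one checks separately for $m_1\ge\frac14$ and $m_1<\frac14$. The separated ordered pairs have total weight $\sum\mu_u\mu_v\le2m(m-m_1)$.

It follows that $Z_{t+1}-Z_t\ge\min(1,Y/2)$, where
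$$Y=\sum_{c\text{ heavy}}\frac1{\mu(c)}\sum_{(u,v)\text{ far in }c}\mu_u\mu_v\,\mathbf 1[u\in Q,\ \text{fine bits of }u,v\text{ differ}].$$
Since $Y\le\mu(Q)$, we have $\min(1,Y/2)\ge Y\,\mathbf 1[\mu(Q)\le200]/200$. The fine bit is independent of $Q$. So (4), (5) and (6) yield
$$\mathbb E\min(1,Z_{t+1}-Z_t)\gtrsim\gamma\Delta_t.$$

When $\Delta_t\ge\frac14$, the quantity $\Delta_t\mathbf 1[\Delta_t\ge\frac14]$ drops by at least $\frac14\min(1,Z_{t+1}-Z_t)$. Its expectation therefore contracts by a factor $1-c_1\gamma$ at each step, for an absolute $c_1>0$. Hence
$$\Pr[Z_t\le k-\tfrac38\mid U]\le4k\,e^{-c_1\gamma t}.\tag{7}$$
Since $1/\gamma\le2k^3$, a large $C_0$ gives $\mathbb E[N\mid U]\le2N_0$. At termination, $\sum_c\|F_c\|_s=Z_N\ge k-\frac12$, so Lemma 1 applies.

**Step 4: cost.** Put $\omega_{uv}=\Gamma\|x_u-x_v\|^2$ for the metric layer, and $\omega_{uv}=\|x_u-x_v\|(\|x_u\|+\|x_v\|)$ for the spectral layer. In both cases $|a_u-a_v|\le\omega_{uv}$. For the metric layer, this is the triangle inequality with the origin.

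The shells separate $u$ and $v$ with probability at most $|\ln(a_u/a_v)|\le\omega_{uv}/\min(a_u,a_v)$. If they share a shell, one step separates them with probability
$$\lesssim\gamma\log k\cdot\omega_{uv}/\min(a_u,a_v).$$
This follows from (3), using Lemma 2(i) for the metric layer. By Wald's identity, they end in different cells with probability $\lesssim\log^2k\cdot\omega_{uv}/\min(a_u,a_v)$. Also,
$$\sum_c|F_c(u)-F_c(v)|\le4|a_u-a_v|+8\min(a_u,a_v)\,\mathbf 1[u,v\text{ in different cells}].$$
Thus $\mathbb E\sum_c\operatorname{TV}(F_c)\lesssim\log^2k\sum_{uv\in E}W_{uv}\omega_{uv}$.

The last sum equals $\Gamma\mathcal E(G)$ for the metric layer. For the spectral layer on NCut inputs, Cauchy–Schwarz bounds it by $\sqrt{2\mathcal E(G)\operatorname{tr}X}$. Lemma 1 proves (a).

**Step 5: stability after a given number of steps.** Since $D\le1$, we may assume $\delta\le1$. Put $\kappa=\sqrt k\|X^{1/2}-X'^{1/2}\|_F+k\delta$. The definition of $x_v$ and Cauchy–Schwarz give
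$$\sum_vs_v\|x_v-x_v'\|(\|x_v\|+\|x_v'\|)\lesssim\kappa.$$
With $\nu_v=\min(\mu_v,\mu_v')$, define
$$\Xi_0=k\delta+\|a-a'\|_s+\sum_{j_v\ne j'_v}\nu_v+\sum_{j_v=j_v'}\nu_v\|y_v-y'_v\|.$$
Since $\Pr[j_v\ne j_v']\le|\ln(a_v/a_v')|$, we get $\mathbb E\Xi_0\lesssim\kappa$. Also $\sum_v|\mu_v-\mu_v'|\lesssim\Xi_0$.

For $i\ge1$, let $\Xi_i$ be the $\nu$-mass of vertices with $j_v=j'_v$ whose symbols in step $i$ differ between the runs. Applying Lemma 2(iii) in each shell gives
$$\sum_{j_v=j_v'}\nu_v\|z_v^r-z_v'^r\|\lesssim\Gamma\,\Xi_0/r.$$
For the spectral layer this bound is immediate. By (3),
$$\mathbb E[\Xi_i\mid U]\lesssim\gamma\,\Gamma\log k\cdot\Xi_0.\tag{8}$$

After $t$ steps in both runs, match cells by name. Each $F_c$ is the image of $4a\mathbf 1_c$ under $f\mapsto f/\max(1,\|f\|_s)$, which is $2$-Lipschitz in $\|\cdot\|_s$. Replacing $s$ by $s'$ in this map costs $O(k\delta)$ in total. Hence
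$$|Z_t-Z_t'|+\sum_c\|F_c-F_c'\|_s\lesssim\sum_{i=0}^t\Xi_i.\tag{9}$$

**Step 6: the stopping times usually agree.** If $N\ne N'$, then $\zeta$ lies between $Z_t$ and $Z'_t$ for some $t\ge N_0$. Let $\mathcal B_t$ be the event $\min(Z_t,Z_t')\le k-\frac38$. Since $\zeta$ is independent of the steps, (9) gives
$$\Pr[N\ne N']\lesssim\sum_{t\ge N_0}\sum_{i=0}^t\mathbb E[\Xi_i\mathbf 1_{\mathcal B_t}].$$
Omitting step $i\ge1$ can only lower $Z_t$ and $Z_t'$. So $\mathcal B_t$ implies the same event with step $i$ omitted. Given $U$, that event is independent of $\Xi_i$, and $\Xi_0$ is a constant. By (7) and (8), for large $C_0$,
$$\Pr[N\ne N']\lesssim\kappa\sum_{t\ge N_0}k\,e^{-c_1\gamma t}(1+t\gamma\Gamma\log k)\lesssim\Gamma\kappa/k.$$

On the event $N=N'$, use (9) and Lemma 1. Wald's identity and (8) give $\mathbb E\sum_{i=0}^N\Xi_i\lesssim\Gamma\log^2k\cdot\kappa$. Altogether, $\mathbb ED\lesssim\Gamma\log^4k\cdot\kappa/k$, which is (b). ∎

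### A.5 The Relaxation: Proof of Proposition 3

**Step 1: the scale $\Lambda$.** For the spectral layer, Ky Fan's principle gives $\Lambda_u=\sum_{i\le k}\lambda_i>0$ for all $u\ge0$. The min–max principle gives $|\ln\Lambda-\ln\Lambda'|\le2\delta$.

For the metric layer, a partition gives $G=\sum_\ell\mathbf 1_{C_\ell}\mathbf 1_{C_\ell}^\top/\operatorname{vol}(C_\ell)\in\mathcal K$. Its matrix $X$ is a rank-$k$ projection, and its energy is $2\operatorname{GraphCut}$. So $\Lambda\le\Lambda_0\le2\,\mathrm{OPT}$.

Every matrix feasible for $\Lambda_2$ is admissible. Proposition 2(a) therefore gives $\Lambda_2>0$ and $\ln(\Lambda_0/\Lambda_2)\lesssim\log\log n$.

Replacing $(\theta,G)$ by $(\theta',e^\delta G)$ multiplies each ordered eigenvalue of $X$ by a factor in $[1,e^{2\delta}]$. Hence $\Lambda'_{u+2\delta}\le e^{2\delta}\Lambda_u$. For $\delta\le\frac12$, shifting the interval of integration gives
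$$\ln\Lambda'\le\ln\Lambda+2\delta+2\delta\ln(\Lambda_0'/\Lambda_2').$$

Put $\vartheta=(\ln(W/\Lambda),\ln s)$. We have shown that $\theta\mapsto\vartheta$ has Lipschitz constant $O(\log\log n)$ for the metric layer and $O(1)$ for the spectral layer.

**Step 2: the solution.** We use the inequalities
$$x^\beta\le2x+2^{1-q},\qquad x\le2x^{1+1/q}+2^{-q}.\tag{10}$$
Let $G_1$ attain $\Lambda_1\le\Lambda$. Concavity gives $\psi(2x)\ge(1-2^{-q})\min(1,x)$, so $2G_1$ satisfies the constraint in (2) strictly. Since $4e<12$ and $q\ge8$, both $R(2G_1)$ and $R(4G_1)$ are at most $4^{9/8}+12e+e/3<39$.

The objective is coercive and strictly convex, so there is a unique solution $G$. Let $Y$ be the diagonal matrix with entries $W_{uv}\|x_u-x_v\|^2/\Lambda$. By (10),
$$\operatorname{tr}Y^{1+1/q}+\tfrac1k\operatorname{tr}X+\tfrac1k\operatorname{tr}(X/12)^q\le40.$$
Hence $\mathcal E(G)\le81\Lambda$, $\operatorname{tr}X\le40k$ and $\|X\|_{\rm op}\le24$. Since $\psi(x)\le\min(1,2x)+2^{1-q}$, the solution is admissible.

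Moreover $G\succ0$. Otherwise, adding $\epsilon I\in\mathcal K$ would preserve feasibility, raise $\operatorname{tr}X^\beta$ by at least a multiple of $\epsilon^\beta$, and change all other terms by $O(\epsilon)$. So every function below is smooth near the solution.

**Step 3: the multiplier.** By Slater's condition, $G$ minimizes $\mathcal L=R-\tau\Psi$ over $\mathcal K$ for some $\tau\ge0$, with complementary slackness. Differentiating along the ray through $G$ gives
$$M_R=\tau M_\Psi,\tag{11}$$
where $M_\Psi=\operatorname{tr}X\psi'(X)>0$ and
$$M_R=\langle\nabla R,G\rangle=(1+\tfrac1q)\operatorname{tr}Y^{1+1/q}+\tfrac1k\operatorname{tr}\big(3X-\beta X^\beta+q(X/12)^q\big).$$
By (10) and admissibility, $M_R>0$ and $R(G)>0$. Thus $\tau>0$ and the constraint is tight.

Optimality gives $\langle\nabla R,2G_1\rangle\ge M_R$. Convexity then gives $R(4G_1)\ge R(G)+M_R$, so $M_R\le39$.

Write $\mathcal L=\operatorname{tr}f_0(Y)+\operatorname{tr}f(X)$, with $f_0(x)=x^{1+1/q}$ and $f=\rho/k-\tau\psi$. The function $xf'(x)$ is a signed sum of the four nonnegative *pieces*
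$$3x/k,\qquad\beta x^\beta/k,\qquad q(x/12)^q/k,\qquad\tau x\psi'(x).$$
We treat $xf_0'(x)$ as a fifth piece, with $f_0,Y$ in place of $f,X$. Every piece $g$ satisfies
$$\operatorname{tr}g(X)\lesssim1,\qquad|xg'|\lesssim q\,g,\qquad\big((\sqrt g)'\big)^2\lesssim q\,f''\quad\text{on }(0,40].\tag{12}$$

The first bound follows from (10), (11) and $M_R\le39$. For the others, each nonlinear piece has the form $g=x|\varphi'|$, where $\varphi$ is a convex summand of $f$ or $f_0$. In each case $\chi=x\varphi''/|\varphi'|$ lies in $[1/q,\,q+1]$. For $\varphi=-\tau\psi$, this follows from $\psi'=\beta x^{\beta-1}(1+x^q)^{-\beta/q-1}$. Then
$$|xg'|\le(1+\chi)g,\qquad\big((\sqrt g)'\big)^2\le\frac{(1+\chi)^2}{4\chi}\,\varphi''.$$
For the linear piece, use $f''\ge\beta x^{-1-1/q}/(qk)$.

**Step 4: derivative bounds.** Let $H$ be a direction in $G$ and $A$ a direction in $\vartheta$. Put $h^2=\partial_H^2\mathcal L$ and $\dot X=S^{1/2}HS^{1/2}$.

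For a smooth function $u$, let $u^{[1]}_{ij}$ be the average of $u'$ between the $i$th and $j$th eigenvalues of $X$. The Daleckii–Krein formula (Bhatia, 1997, Section V.3) states that $\partial_Hu(X)$ has entries $u^{[1]}_{ij}\dot X_{ij}$ in an eigenbasis of $X$. In particular,
$$\partial_H^2\operatorname{tr}f(X)=\sum_{i,j}(f')^{[1]}_{ij}\dot X_{ij}^2.$$
Cauchy–Schwarz on each interval and (12) give, for every piece,
$$\big\|\partial_H\sqrt{g(X)}\big\|_F^2\lesssim q\,h^2.\tag{13}$$

Let $A_E$ and $A_V$ be the diagonal matrices of the edge and vertex coordinates of $A$. Then
$$\partial_A\mathcal L=\operatorname{tr}\big(A_EYf_0'(Y)\big)+\operatorname{tr}\big(A_VXf'(X)\big).$$
For the all-ones direction, this gives $\partial_{\mathbf 1}\mathcal L=M_R-\tau M_\Psi$. Differentiate each $g(X)$ as the square of $\sqrt{g(X)}$, and use (12) and (13). We obtain
$$|\partial_H\partial_A\mathcal L|\lesssim\sqrt q\,h\,\|A\|_\infty,\qquad|\partial_A\partial_{\mathbf 1}\mathcal L|\lesssim q\|A\|_\infty,\qquad|\partial_A\Psi|\le M_\Psi\|A\|_\infty.\tag{14}$$

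**Step 5: perturbation.** Fix $\theta$ and let $\theta'\to\theta$. The solutions $G'$ are bounded, and $e^\delta G$ is feasible at $\theta'$. So every limit point of $G'$ is optimal at $\theta$. Thus $G'\to G$, and $\tau'\to\tau$ by (11).

Take $H=G'-G$, $A=\vartheta'-\vartheta$ and $\epsilon=\|A\|_\infty$. At the fixed base point, the Hessian is positive definite, so $\|H\|_F=O(h)$. We use this only in remainder terms.

The quantity $\partial_{\mathbf 1}\mathcal L$ vanishes at both solutions. Taylor expansion and (14) give, for $\theta'$ close enough to $\theta$,
$$|\tau'-\tau|\,M_\Psi\lesssim\sqrt q\,h+q\epsilon.$$
Both constraints are tight, so $|\partial_H\Psi|\le M_\Psi\epsilon+o(h+\epsilon)$.

The two optimality conditions over the common cone $\mathcal K$ give $\langle\nabla\mathcal L'(G')-\nabla\mathcal L(G),H\rangle\le0$. Expanding this inequality,
$$h^2\le|\partial_H\partial_A\mathcal L|+|\tau'-\tau|\,|\partial_H\Psi|+o(h^2+\epsilon^2).$$
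Therefore $h^2\lesssim\sqrt q\,h\epsilon+q\epsilon^2$, and so $h\lesssim\sqrt q\,\epsilon$.

Apply (13) to the piece $3x/k$. This gives $\|\partial_HX^{1/2}\|_F\lesssim\sqrt k\,q\,\epsilon$. Also $\partial_AX=(A_VX+XA_V)/2$, so the Daleckii–Krein formula gives $\|\partial_AX^{1/2}\|_F^2\le\epsilon^2\operatorname{tr}X$. Hence, for all $\theta'$ close enough to $\theta$,
$$\|X'^{1/2}-X^{1/2}\|_F\lesssim\sqrt k\,q\,\|\vartheta'-\vartheta\|_\infty.$$
The constant is absolute and $\theta$ is arbitrary. Together with Step 1, this is a uniform pointwise Lipschitz bound in $\theta$. It extends along segments to all pairs of inputs. ∎

### A.6 The Logarithmic Bound: Proof of Theorem 2(a)

Let $n=2m+2$. Join $o$ to $o'$ with weight $4m$. For $i\le m$, join $u_i$ to $v_i$ with weight $1$, and $u_i$ to $o$ with weight $w_i=\eta^{t_i}$. Here $t_i$ is a parameter $y_i\in\mathbb R$ clipped to $[0,1]$.

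Let $\overline{\operatorname{vol}}$ give size $4m$ to $o,o'$ and size $1$ to all other vertices. Then $\overline{\operatorname{vol}}\le\operatorname{vol}\le2\,\overline{\operatorname{vol}}$. Let $B$ be the output cluster not containing $o$, and set
$$p_i(y)=\mathbb E\,\frac{|B\cap\{u_i,v_i\}|}{\overline{\operatorname{vol}}(B)}.$$
The vertex $o$ has at least a third of the total volume. So $J(B,B')\le3D$, whether or not $o$ changes label. It follows that
$$\|p(y)-p(y')\|_1\lesssim L\log(1/\eta)\,\|y-y'\|_\infty.$$
The trace of the Jacobian $\nabla p$ is the average of $\sigma^\top(\nabla p)\sigma$ over sign vectors $\sigma$. Thus $\sum_i\partial_ip_i\lesssim L\log(1/\eta)$ almost everywhere.

We have
$$\operatorname{cut}(B)\ge4m\,\mathbf 1[o'\in B]+\tfrac12\sum_iw_i\,|B\cap\{u_i,v_i\}|.$$
Hence $\mathbb E\operatorname{GraphCut}\ge\frac18\big(1-\sum_{i:y_i>0}p_i\big)$. If some $y_i\ge1$, then $\mathrm{OPT}\le\eta$, and so $\sum_{i:y_i>0}p_i\ge\frac12$.

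Put $\lambda=\frac12\ln m$. Draw the $y_i$ independently with density proportional to $e^y$ for $y<0$ and $e^{-\lambda y}$ for $y\ge0$. Then $\Pr[y_i\ge1]=1/((1+\lambda)\sqrt m)$. For large $m$, some $y_i\ge1$ with probability at least $\frac12$. Integration by parts gives
$$\mathbb E\sum_i\partial_ip_i=\mathbb E\sum_i\big(\lambda\mathbf 1[y_i>0]-\mathbf 1[y_i<0]\big)p_i\ge\lambda/4-1.$$
Comparing the two bounds proves the claim. ∎

### A.7 The Polynomial Bound: Proof of Theorem 2(b)

We use the following standard property of expander codes (Sipser and Spielman, 1996). There are constants $r$ and $0<\gamma_0\le1$, and matrices $H\in\mathbb F_2^{(m/2)\times m}$ for arbitrarily large $m$, such that:

- each row and column has at most $r$ ones;
- $|Hx|\ge|x|$ whenever $|x|\le\gamma_0m$, where $|\cdot|$ is Hamming weight.

Put $\epsilon=\gamma_0/100$ and $K=2/\epsilon$. For $z\in[-1,1]^m$ and $x\in\{0,1\}^m$, let $\chi(x)=2x-\mathbf 1$ and
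$$\mathcal F_z(x)=K|Hx|-\langle z,\chi(x)\rangle.$$

**Step 1: encoding $\mathcal F_z$ as a cut.** With auxiliary Boolean variables $y_{cj}$,
$$|Hx|=\min_y\sum_c\Big(\sum_iH_{ci}x_i-2\sum_{j\le r}y_{cj}\Big)^2.$$
Up to a constant, $K$ times this polynomial is a linear combination of variables and of indicators $\mathbf 1[u\ne v]$ of pairs of variables. The coefficients are bounded, and each variable occurs in $O(1)$ terms.

Take terminals $t_1,t_2,t_3$ with labels $1,2,3$. Each variable is a vertex with permitted labels $1$ and $2$, standing for true and false. We implement the terms as follows.

- A linear term is an edge to $t_1$ or $t_2$.
- A positive multiple of $\mathbf 1[u\ne v]$ is an edge $uv$.
- For a negative multiple, use a path $u,a,b,v$ with equal weights. The new vertex $a$ has permitted labels $\{1,3\}$, and $b$ has $\{2,3\}$. The least number of cut edges is $2-\mathbf 1[u\text{ has label }1,\ v\text{ has label }2]$. Adding a second path with $u,v$ exchanged gives $4-\mathbf 1[u\ne v]$.

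Join each nonterminal to its two permitted terminals with additional weight $B$. Choose the constant $B$ to exceed the total weight of the vertex's other edges by at least $2$. For the vertex $x_i$, use weights $B+z_i$ toward $t_1$ and $B-z_i$ toward $t_2$.

Moving a vertex from a forbidden label to either permitted label never increases the cut. Given a partition, set $x_i=1$ exactly when that vertex lies with $t_1$. Every partition separating the terminals then cuts total weight at least $K_0+\mathcal F_z(x)$, where $K_0$ does not depend on $z$ or $x$. Equality is attainable for every $x$. The graph has total degree at most $K_1m$, with $K_1$ constant.

**Step 2: passing to NCut.** Attach a leaf to each terminal with weight $M=Tm$, for a large constant $T$. The graph has $n=\Theta(m)$ vertices.

If the three heavy edges are uncut and lie in distinct clusters, all three volumes are in $[2M,\,2M+K_1m]$. Any other partition cuts a heavy edge or has a cluster without a terminal, and then costs at least $1/7$. So for large $T$, every partition satisfies
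$$2M\operatorname{GraphCut}\ge K_0+\mathcal F_z(x)-m/100,$$
while $2M\,\mathrm{OPT}\le K_0+\min_x\mathcal F_z(x)\le K_1m$.

Draw $z$ uniformly from $[-1,1]^m$. There are $m/2$ coordinates on which $\ker H$ takes all values. Choose a codeword that matches the signs of $z$ there and depends only on those signs. This shows that $\mathbb E\min_x\mathcal F_z(x)\le-m/4$.

With $\varepsilon_0=1/(100K_1)$, the word $x$ produced by the layer therefore satisfies
$$\mathbb E\langle z,\chi(x)\rangle\ge m/5+K\,\mathbb E|Hx|.\tag{15}$$

The log-weights are $1$-Lipschitz in $z$. All degrees are at least $1$, the total volume is $O(m)$, and $t_1$ holds a constant fraction of it. Stability thus gives
$$\mathbb E|x-x'|\lesssim mL\,\|z-z'\|_\infty.\tag{16}$$

**Step 3: the output must switch often.** Call $x$ *good* if $|Hx|\le\epsilon m$. Take a maximal family $(x^c)$ of good words at pairwise distance more than $2\epsilon m$. By the expansion property, these distances exceed $\gamma_0m$. Every good word is within $2\epsilon m$ of a member of the family.

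Let $b_c(x)$ be $2-|x-x^c|/(2\epsilon m)$ clipped to $[0,1]$. These functions have disjoint supports. Put $p_c(z)=\mathbb E_\xi\,b_c(x)$. By (16),
$$\sum_c|p_c(z)-p_c(z')|\lesssim L\,\|z-z'\|_\infty.\tag{17}$$
Treating good and other words separately gives
$$\sum_cb_c(x)\langle z,\chi(x^c)\rangle\ge\langle z,\chi(x)\rangle-4\epsilon m-K|Hx|.$$
Now use (15), followed by the identity $\mathbb E[z_ip]=\mathbb E[\frac{1-z_i^2}2\,\partial_ip]$:
$$\frac m{10}\le\mathbb E\sum_cp_c(z)\langle z,\chi(x^c)\rangle\le\frac12\,\mathbb E\sum_c\|\nabla p_c\|_1.$$
For a uniform sign vector $\sigma$, Khintchine's inequality gives $\|w\|_1\le\sqrt{2m}\,\mathbb E_\sigma|\langle w,\sigma\rangle|$. By (17), $\sum_c|\langle\nabla p_c,\sigma\rangle|\lesssim L$ almost everywhere. Hence $m\lesssim L\sqrt m$, and $L\gtrsim\sqrt n$. ∎
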